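# Demand Growth in Newsboy Oligopoly with Asymmetric Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which increases in market demand lead competing newsboys with private costs to order more. Products are perfect substitutes, customers search until they find stock, and private information is independent of demand. Körpeoğlu, Şen and Güler (2008) state that in a duopoly any first-order stochastic increase suffices. We show that this is false and find the exact conditions. A stochastic increase raises all orders in all duopolies if and only if it is also an increase in the dispersive order. With three or more firms and a constant mix of customer rankings, this condition remains exact when costs are known. When costs are private, only affine increases raise all orders in all such markets. If $n\ge2$ firms have equal initial shares, an order can fall by a factor of at most $n$ under a stochastic increase, and at most $n-1$ if the increase is also dispersive. Both factors are sharp, even for the expected total inventory of identical firms. Finally, for a suitable initial demand, every continuous, strictly increasing, non-affine transformation of demand cuts the expected inventory of some industry of identical firms by an arbitrarily large factor.

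*Keywords:* Competitive newsboy problem, asymmetric information, comparative statics, stochastic orders

## 1. Introduction

A monopolist newsboy orders a fixed quantile of demand, so he orders more whenever demand becomes stochastically larger. A manager or a supplier can use this prediction without knowing the firm's cost.

Under competition a second force appears. A larger market also leads rivals to stock more, and fewer of their customers spill over. When costs are common knowledge, the two forces may move inventory between firms, but in the model studied here the industry total still rises. When costs are private, each firm must choose one order against several possible rival orders, and even this aggregate prediction is in doubt.

Körpeoğlu, Şen and Güler (2008), hereafter KŞG, characterize the equilibrium of a duopoly in which each firm has one of two privately known costs. Their Theorem 4 states that a stochastic increase in industry demand raises every equilibrium order. The statement also appears in the abstract of the journal version (Güler et al. 2018). They propose richer type sets, dependent costs and oligopoly as extensions.

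In this paper, we determine how much of that monotonicity is true and how far it extends. We keep their assumptions of perfect substitution and of private information that is independent of demand. For more than two firms, we let customers follow rankings of the firms, in a constant mix. There are three findings.

1. The statement fails in KŞG's own model. It holds for all duopolies exactly when the larger demand is also more dispersed. That condition suffices under arbitrary beliefs about costs.
2. The repair does not survive a third firm. For *every* pair of demand distributions that are not affinely related, there is a three-firm market with independent costs in which one firm cuts its order by an arbitrarily large factor. This holds however much larger the new demand is.
3. The reversal can affect the whole industry. For $n$ identical firms, the worst-case fall in expected inventory is a factor of exactly $n$ under stochastic increases, and exactly $n-1$ under those that are also dispersive. Every continuous, strictly increasing, non-affine growth rule produces a fall of order $n$ for some initial demand and costs, for all even $n$.

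Section 2 discusses earlier work and Section 3 sets out the model. Section 4 characterizes the demand changes that raise orders. Section 5 measures the failure for identical firms, and Section 6 concludes. Proofs are in the Appendix.

## 2. Literature Review

Parlar (1988) introduces inventory competition between two newsboys. Lippman and McCardle (1997) derive firm demands by splitting an industry demand, and Netessine and Rudi (2003) treat many firms with fractional spillover. Mahajan and van Ryzin (2001) let customers choose among the firms that still have stock. We use the fixed-proportions form of this choice process, as Honhon et al. (2010) do for a single seller. Bansal and Nagarajan (2022) derive equilibrium conditions with multistage spillover.

Costs are known in all of these papers. Jiang et al. (2011) study asymmetric information about demand under a regret criterion. The closest works to ours are KŞG and Güler et al. (2018). Our objection concerns their comparative statics in demand, and our duopoly examples agree with KŞG's equilibrium equations. We know of no earlier correction of that result or characterization of when it holds.

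The conflict between a direct effect and an opposing strategic effect is familiar in games with strategic substitutes. Roy and Sabarwal (2010) give conditions on best responses under which the direct effect prevails; see also Escobar (2024). Koki et al. (2018) use stochastic orders to compare a supplier's prices across demand distributions. We seek conditions on demand alone that are necessary and sufficient over a class of inventory games.

The dispersive order is standard (Shaked and Shanthikumar 2007, Section 3.B). In Section 5 we use a chain of types, each reacting to the next. This idea comes from Rubinstein (1989), and Weinstein and Yildiz (2011) study related amplification in Cournot oligopoly. In our chain, costs are independent and identically distributed, and the demand distribution determines which rival type matters.

## 3. A Model of Newsboy Oligopoly

There are $n\ge2$ risk-neutral firms. Each earns 1 per unit sold, and leftovers are worthless.

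### 3.1. Industry and Firm Demands

Industry demand is $D=W(U)$, where $U$ is uniform on $(0,1)$ and the quantile function $W:(0,1)\to(0,\infty)$ is continuous and strictly increasing. We write $\overline G$ for the survival function of $D$ and $\underline d=W(0+)$.

Customers arrive as a stream of total mass $D$. Each ranks all firms and buys from the highest-ranked firm with stock. The mix of rankings is constant along the stream, and a fraction $s_i>0$ ranks firm $i$ first. Spillover is *proportional* if rankings are generated by drawing firms without replacement according to fixed positive weights.

The *effective demand* $R_i(d,Q_{-i})$ is what firm $i$ would sell with unlimited stock when $D=d$. It is continuous and strictly increasing in $d$, and actual sales are $\min\{Q_i,R_i\}$. When $i$ has unlimited stock, every customer is served and rival $j$ sells between $\min\{Q_j,s_jd\}$ and $Q_j$. Hence

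$$\max\Big\{s_id,\ d-\sum_{j\ne i}Q_j\Big\}\ \le\ R_i(d,Q_{-i})\ \le\ d-\sum_{j\ne i}\min\{Q_j,s_jd\}.\tag{1}$$

For two firms this is KŞG's model with linear shares. In Claim 1, Lemma 1 and Theorem 1 we also allow their nonlinear duopoly splits. These are nonnegative, strictly increasing functions with $s_1(d)+s_2(d)=d$, and they give

$$R_i(d,Q_j)=s_i(d)+(s_j(d)-Q_j)^+=\max\{s_i(d),\,d-Q_j\}.\tag{2}$$

Such splits are 1-Lipschitz. Elsewhere $s_i(d)$ means $s_id$.

### 3.2. Cost and Information Structures

A type $t$ of firm $i$ specifies a unit cost $c_i(t)\in(0,1)$ and a belief about the rivals' types. We call $v_i(t)=1-c_i(t)$ its margin. Under every belief, $U$ is uniform and independent of the types. Type sets may be arbitrary measurable spaces, and no common prior is required. All our counterexamples, however, have finitely many independent types.

A *market* consists of the firms, the rankings or split, and the types. Firms are *identical* if all rankings are equally frequent and costs are independent and identically distributed.

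### 3.3. Actions, Strategies and Payoffs

A strategy is a measurable map from types to orders. In a Bayesian–Nash equilibrium, the order $Q_i(t)$ of every type maximizes
$$E[\min\{Q,R_i\}\mid t]-c_i(t)Q$$
over $Q\ge0$. We do not assume that equilibrium is unique.

## 4. Equilibrium Order Quantities

We compare two demands $D_A$ and $D_B$ in the same market. Let $Q^A$ and $Q^B$ denote equilibria under them, and let $\Delta=W_A-W_B$. We call the change from $D_B$ to $D_A$

- a *stochastic increase* if $\Delta\ge0$;
- a *dispersive increase* if $\Delta$ is nonnegative and nondecreasing;
- an *affine increase* if $W_A-\underline d_A=b\,(W_B-\underline d_B)$ with $b\ge1$ and $\underline d_A\ge\underline d_B$.

Each condition implies the one before it. Throughout, "raise" is meant in the weak sense.

### 4.1. Preliminary Observations

**Claim 1.** *A strategy profile is an equilibrium if and only if every type satisfies*
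$$\Pr(R_i>Q_i(t)\mid t)=c_i(t).\tag{3}$$
*In equilibrium, $s_i(W(v_i(t)))\le Q_i(t)\le W(v_i(t))$. An equilibrium exists when type sets are finite.*

The next lemma replaces the average over rival types in (3) by a single state. This is why our positive results hold for arbitrary beliefs.

**Lemma 1.** *Take any two demands, any equilibria $Q^A,Q^B$, and any type $t$ of firm $i$. There are rival types $t_{-i}$ and $u\in(0,1)$ such that*
$$R_i\big(W_B(u),Q^B_{-i}(t_{-i})\big)=Q_i^B(t),\qquad R_i\big(W_A(u),Q^A_{-i}(t_{-i})\big)\le Q_i^A(t).$$
*The same holds with $A$ and $B$ interchanged.*

Complete information provides an elementary benchmark.

**Claim 2.** *Fix $n\ge2$ and suppose that costs are common knowledge. Total inventory equals $W(\max_i v_i)$, so every stochastic increase raises it. A change of demand raises every order in every such market if and only if it is a dispersive increase.*

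### 4.2. Two Firms

**Example 1.** Two identical firms have cost $0.02$ with probability $0.8$ and cost $0.6$ with probability $0.2$. Firm $i$ has excess demand exactly when $D>\min\{2Q_i,Q_1+Q_2\}$. Substitution in (3) verifies the following equilibria.

| Demand | Low-cost order | High-cost order | Expected total inventory |
|---|---|---|---|
| Uniform$(0,1)$ | 0.70 | 0.20 | 1.20 |
| Uniform$(1/2,1)$ | 0.60 | 0.35 | 1.10 |

The stochastic increase lowers the low-cost order, contrary to Theorem 4 of KŞG. It also lowers expected total inventory, which by Claim 2 cannot happen with known costs.

The argument in KŞG's Appendix A.5 relies on the probability of a spillover being unchanged. However, a firm's order also depends on the size of the spillover, and that can shrink. The following theorem gives the correct condition. It covers, in particular, demands with everywhere positive densities.

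**Theorem 1.**

*(i) Under a dispersive increase, $Q_i^A(t)\ge Q_i^B(t)$ for every type and every pair of equilibria in every duopoly.*

*(ii) Under any other change of demand, there is a duopoly with linear shares and independent two-point costs in which both types of one firm order strictly less.*

Taking $D_A=D_B$ in (i) shows that a duopoly has at most one equilibrium. Thus Example 1 involves no equilibrium selection.

### 4.3. Three or More Firms

By Claim 2 and Theorem 1, dispersive increases raise orders if costs are known, and also if there are only two firms. With private costs and three firms, only changes of location and scale retain this property.

**Theorem 2.** *Let $n\ge3$.*

*(i) Under an affine increase, in every market the map*
$$Q_i^B(t)\ \mapsto\ s_i\underline d_A+b\,\big(Q_i^B(t)-s_i\underline d_B\big)$$
*is a bijection between the two sets of equilibria, and it raises every order.*

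*(ii) Suppose that $W_A$ is not an affine function of $W_B$. For every $M>0$ there is an $n$-firm market in which*
$$Q_3^B>M\,Q_3^A$$
*for every pair of equilibria. In this market, firms 1 and 2 have independent two-point costs and all other costs are known. If $W_A$ is not a concave function of $W_B$, spillover can be taken proportional.*

Part (ii) rests on an identity. In a duopoly, (3) fixes each firm's stock-out probability. Therefore
$$\Pr(\text{at least one firm stocks out})+\Pr(\text{both firms stock out})$$
equals the sum of the expected costs, whatever the demand distribution. For suitable costs, a non-affine change moves both terms, so one of them falls. We then add a third firm whose business comes almost entirely from that event.

**Corollary 1.** *Say that a change of demand raises orders in a market if every equilibrium $Q^B$ lies below some equilibrium $Q^A$. For each fixed $n$, Table 1 lists exactly the changes that raise orders in all markets with finitely many types.*

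**Table 1. Demand changes that always raise orders**

| | Known costs | Private costs |
|---|---|---|
| $n=2$ | dispersive increases | dispersive increases |
| $n\ge3$ | dispersive increases | affine increases |

## 5. A Special Case: Equal Shares and Identical Firms

The firm that cuts its order in Theorem 2 has a small initial share. We now show that large reversals occur among identical firms and for the industry as a whole. Write $I=E\sum_iQ_i$ for expected total inventory.

### 5.1. Sharp Bounds on the Fall in Orders

**Theorem 3.** *Let $s_i=1/n$ for all $i$, with rankings and types otherwise arbitrary. The bounds (i) and (ii) hold for every type and every pair of equilibria.*

*(i) Under a stochastic increase, $Q_i^A(t)\ge Q_i^B(t)/n$.*

*(ii) Under a dispersive increase, $Q_i^A(t)\ge Q_i^B(t)/(n-1)$.*

*(iii) Both constants are sharp for total inventory. For every $\eta>0$ there are identical firms with two cost values and a stochastic increase such that $I^B>(n-\eta)I^A$ for every pair of equilibria. There are also identical firms with three cost values and a dispersive increase such that $I^B>(n-1-\eta)I^A$ for every pair of equilibria.*

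Requiring greater dispersion therefore improves the worst-case factor by exactly one. This restores monotonicity for two firms. With three, a dispersive increase can still almost halve the industry's inventory.

### 5.2. Growth Rules

A *growth rule* is a continuous, strictly increasing map $\varphi:(0,\infty)\to(0,\infty)$ that turns demand $D$ into $\varphi(D)$.

**Theorem 4.** *For every non-affine growth rule $\varphi$ there is $\gamma>0$ with the following property. For every even $n$ there are a demand $D_B$ and $n$ identical firms with at most four cost values such that, with $D_A=\varphi(D_B)$,*
$$I^B>\gamma\,n\,I^A$$
*for every pair of equilibria.*

The theorem applies, for instance, to $\varphi(d)=1000d+d^2$ and to $\varphi(d)=1000d+\sqrt d$. Neither rapid growth, convexity nor concavity prevents the reversal. In contrast, with known costs every rule with $\varphi(d)\ge d$ raises total inventory.

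## 6. Concluding Remarks

We found the exact scope of the prediction that a larger market raises the orders of competing newsboys. The prediction needs a dispersive increase in duopoly, and an affine increase in oligopoly with private costs. With equal shares, we also determined the largest possible reversal.

The markets in Section 5 are worst cases, with rare types and very small costs, and they do not indicate how large the effect typically is. Sharp factors under restrictions on costs or on the shape of demand remain to be found. We also leave open whether Theorem 2(ii) holds with proportional spillover and independent costs when $W_A$ is a concave function of $W_B$.

## Appendix A

### A.1. Proof of Claims 1–2 and Lemma 1

**Proof of Claim 1.** Given the rivals' types, $R_i$ is positive and strictly increasing in $U$. Its distribution given $t$ therefore has no atoms. The payoff is concave in $Q$, with derivative $\Pr(R_i>Q\mid t)-c_i(t)$, which is positive at zero. This gives (3). The bounds follow from $s_i(D)\le R_i\le D$, and they hold for every best response.

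For existence, treat each type as a player choosing from $[0,W(v_i(t))]$. A game with finitely many players, compact convex action sets, and continuous payoffs that are concave in the player's own action has a pure equilibrium (Rosen 1965).

It remains to check that $R_i$ is continuous in $Q_{-i}$. This is clear for (2). In the ranking model, fix $d$ and let $\tau_j\in[0,d]$ be the point of the stream at which rival $j$ sells out, with $\tau_j=d$ if it never does. All sales are continuous functions of $\tau$. Moreover, $\tau$ is the only vector for which each rival sells at most $Q_j$, with equality when $\tau_j<d$. Indeed, at the first point where two such vectors differed, some firm would go on selling beyond its stock in one of them. Thus $Q_{-i}\mapsto\tau$ has a closed graph and compact range, so it is continuous. □

**Proof of Lemma 1.** For each profile $\omega=t_{-i}$ and each $X\in\{A,B\}$, let $u_X(\omega)$ be the length of
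$$\{u\in(0,1):R_i(W_X(u),Q^X_{-i}(\omega))\le Q_i^X(t)\}.$$
By Claim 1, every order of every firm $j$ exceeds $s_j(\underline d_X)$. By (1) or (2), effective demand therefore tends to $s_i(\underline d_X)<Q_i^X(t)$ as $u\downarrow0$. Hence $u_X(\omega)>0$. By (3),
$$E[u_A\mid t]=E[u_B\mid t]=v_i(t)<1.$$

Some $\omega$ satisfies both $u_B(\omega)<1$ and $u_B(\omega)\le u_A(\omega)$. Otherwise $u_B\ge u_A$ everywhere, with strict inequality on $\{u_B<1\}$. That event has positive probability, so the expectations would differ. For such an $\omega$, take $u=u_B(\omega)$. Continuity and monotonicity in $u$ give both assertions. No ordering of the demands was used, so they may be interchanged. □

**Proof of Claim 2.** With known costs, (3) reads $Q_i=R_i(W(v_i),Q_{-i})$. Thus firm $i$ sells out exactly when a mass $W(v_i)$ of customers has arrived. All customers are served until the last firm sells out, so total inventory is $W(\max_iv_i)$.

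Let $P_i(S)$ be the fraction of customers who rank $i$ first among the firms in $S$. Then
$$Q_i=s_i\underline d+\int_0^{v_i}P_i(\{j:v_j>u\})\,dW(u),$$
and a dispersive increase raises both terms.

Conversely, if $\Delta(u)<0$, give every firm margin $u$. Each order $s_iW(u)$ then falls. If $\Delta(u_1)<\Delta(u_2)$ with $u_2<u_1$, give firm 1 margin $u_1$ and all others margin $u_2$. Then $Q_1=W(u_1)-(1-s_1)W(u_2)$, which falls when $s_1$ is small. □

### A.2. Proof of Theorem 1

**(i)** Suppose that a type $t$, say of firm 1, has $Q_1^B(t)-Q_1^A(t)\ge\delta>0$. We find a type $t''$ of firm 1 with
$$Q_1^B(t'')-Q_1^A(t'')\ge\delta,\qquad Q_1^A(t'')\le Q_1^A(t)-\delta.\tag{4}$$
Repeating this step eventually yields a negative order, which is a contradiction.

By Lemma 1 and (2), there are a type $t'$ of firm 2 and a level $d=W_B(u)$ such that
$$Q_1^B(t)=\max\{s_1(d),\,d-Q_2^B(t')\},$$
$$Q_1^A(t)\ge\max\{s_1(d+\Delta(u)),\,d+\Delta(u)-Q_2^A(t')\}.$$
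Since $s_1(d)\le Q_1^A(t)<Q_1^B(t)$, we have $Q_1^B(t)=d-Q_2^B(t')>s_1(d)$. Consequently
$$Q_2^B(t')<s_2(d),\qquad Q_2^A(t')\ge Q_2^B(t')+\Delta(u)+\delta.\tag{5}$$

Now apply Lemma 1 to $t'$ with the demands interchanged. There are $t''$ and $d'=W_B(u')$ such that
$$Q_2^A(t')=\max\{s_2(d'+\Delta(u')),\,d'+\Delta(u')-Q_1^A(t'')\},\tag{6}$$
$$Q_2^B(t')\ge\max\{s_2(d'),\,d'-Q_1^B(t'')\}.\tag{7}$$
By (5) and (7), $s_2(d')<s_2(d)$. Hence $d'<d$ and $\Delta(u')\le\Delta(u)$. Since $s_2$ is 1-Lipschitz,
$$s_2(d'+\Delta(u'))\le Q_2^B(t')+\Delta(u)<Q_2^A(t').$$
The maximum in (6) is therefore attained by its second term, and (5) gives
$$Q_1^A(t'')=d'+\Delta(u')-Q_2^A(t')\le d'-Q_2^B(t')-\delta.$$
By (7), $d'-Q_2^B(t')$ is at most $Q_1^B(t'')$. It is also at most $s_1(d')\le s_1(d)\le Q_1^A(t)$. These two bounds prove (4).

**(ii)** Take linear shares, $u_2<u_1$ and a small $\eta>0$. Give firm 2 the margins $u_2-\eta$ and $u_2$, and give firm 1 the margins $u_1$ and $u_1+\eta$. Types are independent and equally likely.

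Both types of firm 1 order at least $s_1W(u_1)$, so $R_2=s_2D$ whenever $D\le W(u_1)$. By (3), the type of firm 2 with margin $v$ orders $s_2W(v)$. By (2) and (3), both orders of firm 1 then satisfy
$$W(u_1)-s_2W(u_2)\le Q_1\le W(u_1+\eta)-s_2W(u_2-\eta).$$

If $\Delta$ is negative somewhere, choose $u_2$ there. Both orders of firm 2 fall for small $\eta$. Otherwise, choose $u_2<u_1$ with $\Delta(u_1)<\Delta(u_2)$, and then $s_2<1$ with $\Delta(u_1)<s_2\Delta(u_2)$. Both orders of firm 1 fall for small $\eta$. □

### A.3. Proof of Theorem 2 and Corollary 1

**(i)** Equilibrium orders exceed $s_i\underline d$, so no firm sells out during the first $\underline d$ arrivals. After that point, multiplying the remaining stocks and the remaining demand by $b$ multiplies all further sales by $b$. Under the stated map we therefore have
$$R_i^A-s_i\underline d_A=b\,(R_i^B-s_i\underline d_B)$$
for every $U$ and every type profile. The map and its inverse thus preserve (3). Finally,
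$$Q_i^A-Q_i^B=s_i(\underline d_A-\underline d_B)+(b-1)(Q_i^B-s_i\underline d_B)\ge0.$$

**(ii)** *Step 1: a duopoly in which a stock-out event becomes less likely.* The function $\varphi=W_A\circ W_B^{-1}$ is continuous and not affine. Hence there are $y<x$ in its domain with
$$\varphi\Big(\frac{x+y}2\Big)\ne\frac{\varphi(x)+\varphi(y)}2.\tag{8}$$
Consider two identical firms whose costs are equally likely to be
$$c_H=\overline G_B(y),\qquad c_L=\tfrac12\overline G_B\Big(\frac{x+y}2\Big)+\tfrac12\overline G_B(x).$$
Under demand $X\in\{A,B\}$, the equilibrium $Q^\circ$ has high-cost order $y_X/2$ and low-cost order $x_X/2$, where $x_X>y_X$ and
$$\overline G_X(y_X)=c_H,\qquad \overline G_X\Big(\frac{x_X+y_X}2\Big)+\overline G_X(x_X)=2c_L.\tag{9}$$
These equations have a solution by continuity, and they imply (3). The equilibrium is unique by Theorem 1(i). We have $y_B=y$, $x_B=x$ and $y_A=\varphi(y)$.

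Moreover, $\overline G_A(x_A)\ne\overline G_B(x)$. Equality would give $x_A=\varphi(x)$, and then (9) would contradict (8). Define
$$\alpha_X=\Pr(D_X>2\min\{Q_1^\circ,Q_2^\circ\}),\qquad \beta_X=\Pr(D_X>Q_1^\circ+Q_2^\circ).$$
These are the probabilities that at least one firm, and that both firms, have excess demand. Therefore
$$\alpha_X+\beta_X=c_L+c_H,\qquad \alpha_X=\tfrac34c_H+\tfrac14\overline G_X(x_X).$$
It follows that either $\beta_A<\beta_B$ or $\alpha_A<\alpha_B$.

If $\varphi$ is not concave, we can choose $x$ and $y$ so that the left side of (8) is the smaller. Then (9) gives $x_A<\varphi(x)$, so $\alpha_A>\alpha_B$ and $\beta_A<\beta_B$.

*Step 2: adding the other firms.* Keep the costs of firms 1 and 2. Firm 3 has a known cost $c_3$, chosen in Step 4, and any further firms have cost $1/2$. For small $\varepsilon>0$, choose the rankings as follows.

- **Case $\beta_A<\beta_B$.** Spillover is proportional, with weights $1,1,\varepsilon,\varepsilon^2,\dots,\varepsilon^2$. Put $\theta=1$.
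- **Case $\alpha_A<\alpha_B$.** Put $\theta=\sqrt\varepsilon$. A fraction $\varepsilon$ of customers has uniformly distributed rankings. A fraction $\theta$ is divided equally between rankings beginning $(1,3,2)$ and $(2,3,1)$. The rest is divided equally between rankings beginning $(1,2,3)$ and $(2,1,3)$.

Call a customer *regular* if the ranking begins $(1,2,3)$ or $(2,1,3)$. In both cases each of these two groups has fraction $(1-\delta)/2$, where $\delta\to0$ as $\varepsilon\to0$.

Let $\{i,j\}=\{1,2\}$. With unlimited stock, firm $i$ serves its own regular customers and all other regular customers whom $j$ does not serve. Together with the upper bound in (1), this gives
$$\big|R_i-\max\{D/2,\,D-Q_j\}\big|\le\delta D,\tag{10}$$
whatever firms $3,\dots,n$ order.

Fix either demand, any sequence $\varepsilon\to0$, and any corresponding equilibria. The orders of firms 1 and 2 are bounded by Claim 1. Along any subsequence on which they converge, (10) shows that their effective demands converge almost surely to atomless duopoly effective demands. Condition (3) passes to the limit. By uniqueness, the orders of firms 1 and 2 converge to $Q^\circ$.

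*Step 3: the effective demand of firm 3.* Put $Z=D-Q_1^\circ-Q_2^\circ$ in the first case and $Z=D/2-\min\{Q_1^\circ,Q_2^\circ\}$ in the second. Then $Z$ has no atoms, and $\Pr_A(Z>0)<\Pr_B(Z>0)$. We claim that
$$R_3/\theta\to0\ \text{ on }\{Z<0\},\qquad \liminf R_3/\theta\ge Z.\tag{11}$$

Consider the first case. If $Z<0$, then for small $\varepsilon$ firms 1 and 2 cannot both sell out. No regular customer reaches firm 3, so $R_3\le\delta D$. In every state, $R_3\ge(1-\delta)D-Q_1-Q_2$. This proves (11).

In the second case, firms 1 and 2 each sell at a rate between $(1-\varepsilon)/2$ and $(1+\varepsilon)/2$ while both have stock. If $Z<0$, neither sells out for small $\varepsilon$, so $R_3\le\varepsilon D=\theta^2D$. Once one of them sells out, at least a fraction $\theta/2$ of the customers goes to firm 3. Hence
$$R_3\ge\frac\theta2\Big(D-\frac{2\min\{Q_1,Q_2\}}{1-\varepsilon}\Big),$$
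and (11) follows again.

*Step 4: the order of firm 3.* Choose $c_3$ with
$$\Pr\nolimits_A(Z>0)<c_3<\Pr\nolimits_B(Z>0).$$
For every $z>0$, (11) gives $\limsup\Pr_A(R_3>\theta z)<c_3$. By (3), $Q_3^A/\theta\to0$.

Next choose $z_0>0$ with $\Pr_B(Z>z_0)>c_3$. By (11) and Fatou's lemma, $\Pr_B(R_3>\theta z_0)>c_3$ for small $\varepsilon$, so $Q_3^B>\theta z_0$.

Thus $Q_3^B/Q_3^A\to\infty$ along every sequence of equilibrium pairs. For small enough $\varepsilon$, the ratio therefore exceeds $M$ for all pairs. □

**Proof of Corollary 1.** Claim 2 gives the first column, and Theorem 1 gives the remaining entry for $n=2$. For $n\ge3$, Theorem 2 covers all changes except those for which $W_A$ is an affine function of $W_B$ but the change is not an affine increase. Such a change is not a dispersive increase, so Claim 2 supplies a counterexample. □

### A.4. Proof of Theorem 3(i)–(ii)

**(i)** By Claim 1, a type with margin $v$ has $Q^A\ge W_A(v)/n\ge W_B(v)/n\ge Q^B/n$.

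**(ii)** Put $r=n-1$, and let $\rho$ be the supremum of $Q_i^B(t)/Q_i^A(t)$ over all firms and types. By (i), $\rho\le n$. Suppose that $\rho>r$, and put $\kappa=n-r/\rho$. Then $\kappa>r$ and
$$\rho-\kappa=\frac{(\rho-1)(\rho-r)}\rho>0.$$
We show that every ratio is at most $\kappa$, which contradicts the definition of $\rho$.

*Step 1: no order rises too much.* Fix a type $t$ of firm $i$. Lemma 1 gives a state with $R_i^A=Q_i^A(t)$ and $R_i^B\le Q_i^B(t)$. Let $u_t$ be the value of $U$ in this state, and let $d=W_B(u_t)$.

Let $y_j$ be the sales of rival $j$ in this state under $B$ when $i$ has unlimited stock. Then $\sum_{j\ne i}y_j=d-R_i^B$, and $y_j\le\min\{Q_j^B,rd/n\}$. Hence $y_j/\rho\le\min\{Q_j^A,d/n\}$. By (1) and $d\le nR_i^B$,
$$R_i^A\le d+\Delta(u_t)-\frac{d-R_i^B}\rho\le\kappa R_i^B+\Delta(u_t).$$
Thus every type has a number $u_t$ such that
$$Q_i^A(t)\le\kappa Q_i^B(t)+\Delta(u_t),\qquad W_B(u_t)\le nQ_i^B(t).\tag{12}$$

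*Step 2: no order falls too much.* Again fix a type $t$ of firm $i$. Take a state with $R_i^B=Q_i^B(t)$ and $R_i^A\le Q_i^A(t)$. Write $d=W_B(u)$ and $\Delta=\Delta(u)$ for this state. By (1),
$$Q_i^A(t)\ge(d+\Delta)/n.\tag{13}$$
If some rival has $Q_j^B>d/n$ in this state, then (1) gives $Q_i^B(t)\le rd/n\le\kappa Q_i^A(t)$, as required.

Otherwise, (1) gives $Q_i^B(t)=d-Y$, where $Y=\sum_{j\ne i}Q_j^B$. Each rival's type $t_j$ has $W_B(u_{t_j})\le nQ_j^B\le d$, so $\Delta(u_{t_j})\le\Delta$. By (1) and (12),
$$Q_i^A(t)\ge d-\kappa Y-(r-1)\Delta.\tag{14}$$
Multiply (13) by $\kappa^2-1$ and add (14). Using $n(r-1)=r^2-1$, we obtain
$$\kappa^2Q_i^A(t)\ge\frac{\kappa^2+r}n\,d-\kappa Y+\frac{\kappa^2-r^2}n\,\Delta\ge\kappa(d-Y).$$
The last inequality holds because $\Delta\ge0$, $\kappa>r$ and $\kappa^2+r-n\kappa=(\kappa-1)(\kappa-r)\ge0$. Hence $Q_i^B(t)\le\kappa Q_i^A(t)$ in this case too. □

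### A.5. A Family of Markets with Identical Firms

Fix $K\ge2$ and integers $k_2,\dots,k_K\in\{1,\dots,n-1\}$. We construct markets in which the order of type $m$ is governed by the event that $k_m$ rivals have type $m-1$. All limits are taken as $\varepsilon\to0$, with $n$ and $K$ fixed.

Type $m<K$ has probability $p_m=\varepsilon^{(3n)^{K-1-m}}$. Type $K$ has the remaining probability, which tends to 1. Set $c_1=1/2$ and $\mu_2=1/4$. For $2\le m\le K$, define the cost of type $m$ and the number $\mu_{m+1}$ by
$$c_m=\mu_m\,p_{m-1}^{\,k_m+1/4},\qquad \mu_{m+1}=\mu_m\,p_{m-1}^{\,k_m+1/2}.$$
Then $\mu_{m+1}=o(c_m)$, and $c_1>\dots>c_K$. We also have
$$\mu_l\,p_{l-1}^{\,k_l+1}\le\mu_{K+1}\qquad(2\le l\le K).\tag{15}$$
Indeed, the left side equals $\mu_{l+1}p_{l-1}^{1/2}$, while
$$\frac{\mu_{K+1}}{\mu_{l+1}}\ge\prod_{j=l}^{K-1}p_j^{\,n}\ge p_{l-1}^{\,n/(3n-1)}\ge p_{l-1}^{1/2}.$$

Choose disjoint closed intervals $J_1,\dots,J_K\subset(0,1)$, ordered from left to right. For $m\ge2$, let $J_m$ have length $\mu_m$, and let the uncovered part of $(0,1)$ have length $\mu_{K+1}$. For small $\varepsilon$, $J_1$ contains $1/2$.

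A family of quantile functions $W_\varepsilon$ has *levels* $d_1\le\dots\le d_K$ if $\sup_{u\in J_m}|W_\varepsilon(u)-d_m|\to0$ for each $m$. Any nonnegative nondecreasing levels can be realized: put $W_\varepsilon(u)=d_m+\varepsilon u$ on $J_m$, and extend it to a positive, continuous, strictly increasing function. The extension can be chosen so that demand has a positive density on all of $(0,\infty)$.

**Lemma 2.** *Suppose that demand has levels $d_1,\dots,d_K$, and define*
$$x_1=d_1,\qquad x_m=\max\Big\{x_{m-1},\ \frac{nd_m-k_mx_{m-1}}{n-k_m}\Big\}.\tag{16}$$
*Along any selection of equilibria, $nQ_i(m)\to x_m$ for all $i$ and $m$. In particular, $I\to x_K$.*

**Proof.** Write $X_i(m)=nQ_i(m)$. All firms with stock sell at the same rate. Hence firm $i$, when ordering $x/n$, has excess demand exactly when $D$ exceeds
$$T_i(x)=\frac1n\Big(x+\sum_{j\ne i}\min\{x,X_j\}\Big).$$
The function $F_i(x)=\Pr(D>T_i(x))$ is nonincreasing and does not depend on $i$'s type. Since $F_i(X_i(m))=c_m$, the order $X_i(m)$ increases with $m$.

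We use induction on $m$. By Claim 1, every $X_j$ is at least $W_\varepsilon(1/2)$. It follows that $F_i(x)<1/2$ for $x>W_\varepsilon(1/2)$. Thus $X_i(1)=W_\varepsilon(1/2)\to d_1$. Now let $m\ge2$, and assume the result for all types below $m$.

*Lower bound.* Monotonicity gives $\liminf X_i(m)\ge x_{m-1}$. Fix any $x\ge0$ with $(n-k_m)x+k_mx_{m-1}<nd_m$. Suppose that $U\in J_m$ and that $k_m$ specified rivals have type $m-1$. For small $\varepsilon$,
$$T_i(x)\le\frac{(n-k_m)x+k_mx_{m-1}}n+o(1)<D.$$
Hence $F_i(x)\ge\mu_mp_{m-1}^{k_m}>c_m$, so $X_i(m)>x$. This proves $\liminf X_i(m')\ge x_m$ for every firm and every $m'\ge m$.

*Upper bound.* Fix $x>x_m$. If $U\in J_1$, then for small $\varepsilon$
$$T_i(x)\ge\frac{x+(n-1)x_1}n-o(1)>D.$$
For $2\le l\le m$, call the rivals' type profile *$l$-exceptional* if some rival has type below $l-1$, or if more than $k_l$ rivals have type $l-1$. This has probability $O(p_{l-1}^{k_l+1})$, since $p_{l-2}=p_{l-1}^{3n}$ when $l\ge3$. If $U\in J_l$ and the profile is not $l$-exceptional, then (16) gives, for small $\varepsilon$,
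$$T_i(x)\ge\frac{x+k_lx_{l-1}+(n-1-k_l)x_l}n-o(1)\ge d_l+\frac{x-x_l}n-o(1)>D.$$
Excess demand therefore requires either $U\notin J_1\cup\dots\cup J_m$, or $U\in J_l$ together with an $l$-exceptional profile for some $2\le l\le m$. By (15),
$$F_i(x)\le\sum_{l=m+1}^{K+1}\mu_l+\sum_{l=2}^mO\big(\mu_lp_{l-1}^{k_l+1}\big)=O(\mu_{m+1})=o(c_m).$$
Hence $X_i(m)<x$ for small $\varepsilon$, which completes the induction. Since $p_K\to1$, we obtain $I\to x_K$. □

The convergence holds along every selection of equilibria. Therefore any strict inequality between limits holds for all pairs of equilibria once $\varepsilon$ is small.

### A.6. Proof of Theorem 3(iii)

For a stochastic increase, take $K=2$ and $k_2=n-1$. Let $W_B$ have levels $(0,1)$. Let $W_A$ be the maximum of $W_B$ and a family with levels $(1,1)$. Then $W_A\ge W_B$, and $W_A$ has levels $(1,1)$. Recursion (16) gives $x^B=(0,n)$ and $x^A=(1,1)$, so $I^B/I^A\to n$.

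For a dispersive increase, take $K=3$, $k_2=k_3=n-1$ and $a=1/(n-1)$, so that $1+a=na$. Let $W_B$ have levels $(0,0,1)$. Let $\Delta$ be a family of quantile functions with levels $(0,a,a)$, and put $W_A=W_B+\Delta$. This is a dispersive increase, and $W_A$ has levels $(0,a,na)$. Now (16) gives
$$x^B=(0,0,n),\qquad x^A=(0,na,na).$$
Hence $I^B/I^A\to1/a=n-1$. □

### A.7. Proof of Theorem 4

Since $\varphi$ is continuous and not affine, there are $0<y<z$, with midpoint $\bar z=(y+z)/2$, such that
$$z':=2\varphi(\bar z)-\varphi(y)\ne\varphi(z).$$
Put $\zeta=\max\{z',\,2\varphi(z)-z'\}$, so that $\zeta>\varphi(z)$. Choose $z^+>z$ with $\varphi(z^+)\le\zeta$. None of these numbers depends on $n$. If $W_B$ has positive levels $d_m$, then $W_A=\varphi\circ W_B$ has levels $\varphi(d_m)$.

If $z'>\varphi(z)$, take $K=3$, $(k_2,k_3)=(n/2,\,n-1)$, and levels $(y,\bar z,z^+)$ for $W_B$. Recursion (16) gives
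$$x^B=\big(y,\ z,\ z+n(z^+-z)\big),\qquad x^A=\big(\varphi(y),\ \zeta,\ \zeta\big).$$

If $z'<\varphi(z)$, take $K=4$, $(k_2,k_3,k_4)=(n/2,\,n/2,\,n-1)$, and levels $(y,\bar z,z,z^+)$. Then
$$x^B=\big(y,\ z,\ z,\ z+n(z^+-z)\big),\qquad x^A=\big(\varphi(y),\ z',\ \zeta,\ \zeta\big).$$

In both cases, Lemma 2 yields
$$\frac{I^B}{I^A}\to\frac{z+n(z^+-z)}\zeta>\gamma n,\qquad\text{where }\gamma=\frac{z^+-z}\zeta.$$
Taking $\varepsilon$ small completes the proof. □
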